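# A Short Proof of the Unary Trichotomy for Probabilistic Databases with Independent Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cell-independent relation, the cells of designated attributes hold independent probability distributions. Given functional dependencies, one can ask whether a consistent sample exists, which consistent sample is most probable, and how likely a sample is to be consistent. Gilad, Imber and Kimelfeld classified the data complexity of these problems for all sets of unary dependencies, with distributions listed explicitly. We give a short proof of their full classification. Both algorithms follow from one lemma, which separates consistency into conditions on single columns. Each of the two hardness statements follows from one direct reduction that covers all of its hard cases. The counting reduction also classifies the probability of consistency, though not the other two problems, for arbitrary sets of functional dependencies.

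## 1 Introduction

Tools that clean or complete a table often propose several weighted candidates for a cell. A *Cell-Independent Relation* (CIR) models such a table: the schema marks some attributes as uncertain, and their cells are independent random values. Gilad, Imber and Kimelfeld [6] studied three problems for a CIR under Functional Dependencies (FDs). *Possible consistency* asks whether some sample satisfies the FDs. The *most probable database* (MPD) problem asks for the likeliest such sample. The *probability of consistency* is the total probability of these samples.

**Example 1.** The following CIR has the uncertain attributes ?desk and ?floor.

| tid | employee | ?desk | ?floor |
|---|---|---|---|
| 1 | Ann | d1 (0.6), d2 (0.4) | 1st (0.5), 2nd (0.5) |
| 2 | Ann | d1 (0.5), d2 (0.5) | 2nd (1.0) |
| 3 | Bob | d1 (0.9), d2 (0.1) | 1st (0.7), 2nd (0.3) |

Consider the FDs employee ↔ ?desk → ?floor. The last FD appears to couple the two uncertain columns. However, in a consistent sample, two tuples share a desk exactly when they share an employee, and the employees are known. So we can choose the floors without looking at the desks. ◆

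The main theorem of [6] is a trichotomy for *unary* FDs, which have one attribute on the left. Fix the schema and the FDs, and call an attribute a *sink* if it determines no other attribute.

- If all uncertain attributes are sinks, all three problems are tractable.
- If there are uncertain non-sinks, and each is equivalent to a certain attribute, only the probability of consistency is hard.
- Otherwise, all three problems are hard.

**Results.** We give a simpler proof of this theorem (Theorem 4).

The original proof first treats schemas with two attributes and then lifts the results. Its hardness side uses nine reductions: four for binary schemas, one for a schema of equivalent attributes, and four for lifting. Both hardness statements are split into cases, according to whether the offending attribute is equivalent to another attribute. We use two reductions, one from 3SAT and one from counting perfect matchings, and neither needs this split. The main new step is to let the equivalent attributes hold a literal *together with a truth value*. This makes the separate conflict gadget of [6] for ?A ↔ ?B unnecessary.

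For tractability, the original proof combines two binary algorithms, a decomposition theorem, an algorithm for FDs with certain left sides, and a rewriting of the FD set. We read both algorithms off Lemma 3, which generalizes the observation in Example 1.

We also recover the classification in [6] of singleton and matching constraints (Corollary 10). Finally, we classify the probability of consistency for all FD sets (Theorem 11), which answers part of a question left open there.

**Related work.** The proof in [6] is the only earlier proof of the trichotomy that we know, and we reuse several of its ideas. These are grouping tuples into connected components, assigning values to groups by weighted matching, labeling tuples with true and false, and padding columns with tuple identifiers. Our counting instance is essentially the one obtained by composing the reductions of [6]. The saving there is that it can be verified directly for all hard FD sets at once.

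Reading an FD as a refinement of partitions is classical [5]. Pairing values to enforce an FD is also a known device (see, e.g., [3]), and [6] uses pairs for other purposes. Earlier NP-hardness results for FDs over uncertain tables are due to Ashish, Mehrotra and Pirzadeh [1], by reduction from 3SAT, and to Badia and Lemire [2], by reduction from three-dimensional matching. Kimelfeld and Livshits [8] recently classified unary FDs for the different problem of optimal update repairs.

**Organization.** Sections 2 and 3 give the definitions and the classical facts that we use. Section 4 proves the trichotomy, Section 5 treats non-unary FDs, and Section 6 concludes.

## 2 Preliminaries

**Relations.** A *schema* $R$ is a finite set of attributes. A *relation* $r$ over $R$ has a finite set of tuple identifiers, and a value $r[i][B]$ for each identifier $i$ and attribute $B\in R$. Duplicate tuples are allowed. We write
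$$\mathrm{eq}_r(B)=\{(i,j) : r[i][B]=r[j][B]\}.$$

**Functional dependencies.** For $X,Y\subseteq R$, the FD $X\to Y$ holds in $r$ if tuples that agree on $X$ always agree on $Y$. For single attributes, $A\to B$ therefore means $\mathrm{eq}_r(A)\subseteq \mathrm{eq}_r(B)$. We write $r\models F$ if all FDs of the set $F$ hold in $r$, and $X\leftrightarrow Y$ for $\{X\to Y,\,Y\to X\}$.

With $F$ fixed, $X$ *determines* $B$ if $F$ implies $X\to B$. The *closure* $X^+$ is the set of attributes that $X$ determines. Two attributes are *equivalent* if each determines the other. An attribute $A$ is a *sink* if $A^+=\{A\}$.

An FD is *unary* if its left side is a single attribute. By splitting right sides and discarding trivial FDs, we assume that unary FDs have the form $A\to B$ with $A\ne B$. The left side of such an FD is never a sink.

**Cell-independent relations.** The schema of a CIR $U$ declares each attribute *certain* or *uncertain*. Each cell $U[i][B]$ is a finite distribution over values, and it is a single value of probability 1 if $B$ is certain. A *sample* is a relation obtained by drawing all cells independently. A *consistent sample* has positive probability and satisfies $F$. We denote by $\Pr_U(F)$ the probability that a sample satisfies $F$.

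## 3 Consistency Problems

**Definition 2.** A schema $R$ and an FD set $F$ define three problems, whose input is a CIR $U$ over $R$.

1. *Possible consistency:* decide whether $U$ has a consistent sample.
2. *Most probable database:* return a consistent sample of the largest probability, or report that there is none.
3. *Probability of consistency:* compute $\Pr_U(F)$.

### 3.1 Complexity Assumptions

As in [6], $R$ and $F$ are fixed, and each distribution is an explicit list of values with rational probabilities. Hardness for $\mathrm{FP}^{\#\mathrm P}$ is under polynomial-time Turing reductions.

### 3.2 Preliminary Observations

We use three classical results. The proof in [6] likewise rests on satisfiability and on these two matching problems.

- Satisfiability of CNF formulas with one to three literals per clause (3SAT) is NP-complete [4, 7].
- Counting the perfect matchings of a bipartite graph is #P-complete [11].
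- In a bipartite graph with rational edge weights, one can find in polynomial time a matching of maximum total weight among those covering the left side, or report that none covers it [9], [10, Chapter 17].

The third result also lets us maximize a *product* of rational weights in $(0,1]$ exactly. Let $k$ be the number of left vertices and $D$ the product of all denominators. The product of any matching is a multiple of $1/D$ in $(0,1]$, so distinct products have natural logarithms at least $1/D$ apart. It therefore suffices to use the logarithms of the weights to within $1/(3kD)$, which takes polynomially many bits.

The upper bounds are routine for every $F$. A consistent sample witnesses possible consistency, so that problem is in NP. Next, let $U$ have $N$ cells, and let $D$ be the product of the denominators in $U$. Each cell can be drawn using a uniform element of $\{1,\dots,D\}$. Then $D^N\Pr_U(F)$ counts the sequences in $\{1,\dots,D\}^N$ that yield a consistent sample, so the probability of consistency is in $\mathrm{FP}^{\#\mathrm P}$.

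## 4 Sets of Unary Functional Dependencies

Throughout this section, $F$ is a set of unary FDs over $R$.

### 4.1 Separation into Columns

Let $U$ be a CIR and let $B$ be any attribute, certain or uncertain. Join two tuples by an edge if they agree on some certain attribute that determines $B$. We call the connected components the *$B$-blocks*, and write $i\sim_B j$ if $i$ and $j$ lie in the same one. The blocks do not depend on the sample, and they are computable in polynomial time.

**Lemma 3.** *Assume that each uncertain non-sink is equivalent to a certain attribute. A sample $r$ satisfies $F$ if and only if, for every attribute $B$:*

*(a) tuples in the same $B$-block agree on $B$, and*

*(b) if $B$ is not a sink, tuples in different $B$-blocks disagree on $B$.*

*Proof.* Condition (a) says that ${\sim_B}\subseteq\mathrm{eq}_r(B)$, and (b) is the reverse inclusion for non-sinks.

Suppose that $r\models F$. The two ends of an edge agree on an attribute that determines $B$, so they agree on $B$. This gives (a). A non-sink $B$ is equivalent to a certain attribute $C$, possibly $B$ itself. Then $\mathrm{eq}_r(B)=\mathrm{eq}_r(C)\subseteq{\sim_B}$, which gives (b).

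Conversely, assume (a) and (b), and let $A\to B$ be in $F$. Then $A$ is not a sink, and every attribute that determines $A$ also determines $B$. Hence
$$\mathrm{eq}_r(A)\;\subseteq\;{\sim_A}\;\subseteq\;{\sim_B}\;\subseteq\;\mathrm{eq}_r(B).\qquad\blacksquare$$

Let $V$ be the set of values listed in $U$. For a $B$-block $S$ and $v\in V$, the probability that all tuples of $S$ take the value $v$ in column $B$ is
$$p_B(S,v)=\prod_{i\in S}\Pr\nolimits_{U[i][B]}(v).$$

### 4.2 Classification

**Theorem 4** (Gilad, Imber and Kimelfeld [6]). *For every schema $R$ and set $F$ of unary FDs over $R$:*

1. *If each uncertain non-sink is equivalent to a certain attribute, then MPD, and hence possible consistency, is solvable in polynomial time. If not, possible consistency is NP-complete.*
2. *If all uncertain attributes are sinks, then the probability of consistency is computable in polynomial time. If not, it is $\mathrm{FP}^{\#\mathrm P}$-complete.*

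**Example 5.** In Example 1, ?floor is a sink and ?desk is equivalent to employee, so MPD is tractable. Every attribute has the blocks $\{1,2\}$ and $\{3\}$. The blocks need different desks, and the best choice is d2 and d1, with weight $0.2\cdot0.9$. Their floors are unrestricted, and the best choice is 2nd and 1st, with weight $0.5\cdot0.7$. The MPD thus has probability $0.063$. ◆

#### 4.2.1 Part 1 of Theorem 4 (Possible Consistency and MPD)

**Lemma 6.** *If each uncertain non-sink is equivalent to a certain attribute, then MPD is solvable in polynomial time.*

*Proof.* By Lemma 3, a consistent sample amounts to a map $f_B$ from the $B$-blocks to $V$ for each attribute $B$, such that $f_B$ is injective for every non-sink $B$ and the product
$$\prod_{B\in R}\ \prod_{B\text{-blocks }S}p_B(S,f_B(S))$$
is positive. This product is the probability of the sample, so we can optimize each $f_B$ separately.

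If $B$ is a sink, each block takes its best value. Otherwise, we match the blocks into $V$ by a maximum-product matching, whose edges are the pairs $(S,v)$ of positive weight $p_B(S,v)$. If some $B$ has no admissible map of positive product, there is no consistent sample. ∎

**Lemma 7.** *If some uncertain non-sink $A$ is equivalent to no certain attribute, then possible consistency is NP-hard.*

*Proof.* Partition $R$ into three layers:
$$R_1=R\setminus A^+,\qquad R_2=\{B : B\text{ is equivalent to }A\},\qquad R_3=A^+\setminus R_2 .$$
No FD of $F$ leads to an earlier layer. Indeed, an attribute of $A^+$ determines only attributes of $A^+$. If it determines one in $R_2$, then it determines $A$ and is itself in $R_2$.

Given a 3SAT formula $\varphi$, we create one tuple for each clause and one for each variable. Each tuple $i$ has a list $L_i$ of literals and a tag $t_i$:

- For a clause, $L_i$ consists of its literals and $t_i=\mathsf{true}$.
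- For a variable $x$, we set $L_i=\{x,\neg x\}$ and $t_i=\mathsf{false}$.

Tuple $i$ is meant to pick a literal whose truth value is $t_i$. Its cells are as follows.

| Attribute | in $R_1$ | $A$ | in $R_2\setminus\{A\}$ | in $R_3$ |
|---|---|---|---|---|
| Cell of tuple $i$ | $i$ | uniform on $L_i$ | uniform on $L_i\times\{t_i\}$ | $t_i$ |

This is a CIR over $R$, since all attributes of $R_2$ are uncertain.

Suppose that an assignment $\tau$ satisfies $\varphi$. For each $i$, pick $\ell_i\in L_i$ with $\tau(\ell_i)=t_i$. Put $\ell_i$ in $A$ and $(\ell_i,t_i)$ in the other attributes of $R_2$. Now consider two distinct tuples.

- They agree on no attribute of $R_1$.
- If they agree on an attribute of $R_2$, they have the same literal and hence the same tag, so they agree on all of $R_2\cup R_3$.
- If they agree on an attribute of $R_3$, they agree on all of $R_3$.

Since no FD leads to an earlier layer, the sample is consistent.

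Conversely, let $r$ be a consistent sample. As $A$ is not a sink, it determines some $B\neq A$. By the table, tuples that agree on $B$ have the same tag. So a clause tuple and a variable tuple never hold the same literal in $A$. Define an assignment by making false the literal that each variable tuple holds in $A$. Every clause tuple holds a literal different from all of these, which is therefore true. Hence $\varphi$ is satisfiable. ∎

#### 4.2.2 Part 2 of Theorem 4 (Probability of Consistency)

**Lemma 8.** *If all uncertain attributes are sinks, then*
$$\Pr\nolimits_U(F)=\prod_{B\in R}\ \prod_{B\text{-blocks }S}\ \sum_{v\in V}p_B(S,v). \tag{1}$$

*Proof.* Every non-sink $B$ is certain, so tuples that agree on $B$ are joined by an edge. Thus condition (b) of Lemma 3 holds in every sample. Condition (a) requires, for each $B$ and each $B$-block $S$, that column $B$ be constant on $S$. This event has probability $\sum_v p_B(S,v)$. The events concern disjoint sets of cells, so they are independent. ∎

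**Lemma 9.** *If some uncertain attribute $A$ is not a sink, then the probability of consistency is #P-hard.*

*Proof.* Let $G$ be a bipartite graph with sides of equal size and no isolated vertex. (Other bipartite graphs have no perfect matching.) Create a tuple for each left vertex $i$. Its cell in $A$ is uniform on the set $N_i$ of neighbors of $i$, and all its other cells hold $i$.

If two tuples draw the same neighbor, then $F$ is violated, since $A$ determines another attribute and the tuples differ there. If all tuples draw different neighbors, then no two agree on any attribute, so $F$ holds. Hence $G$ has exactly $\Pr_U(F)\cdot\prod_i|N_i|$ perfect matchings. ∎

#### 4.2.3 Recap

Lemmas 6 and 7 give Part 1 of Theorem 4. Lemmas 8 and 9 give Part 2, since (1) can be evaluated in polynomial time. Membership in NP and in $\mathrm{FP}^{\#\mathrm P}$ was shown in Section 3.2. This completes the proof. ∎

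## 5 Beyond Unary Functional Dependencies

### 5.1 Singleton and Matching Constraints

The classification of singleton and matching constraints follows from Theorem 4 by merging or freezing columns. The argument is the one that [6] applies to its binary results.

**Corollary 10** ([6]). *Suppose that neither of $X,Y$ contains the other, and that $X\cup Y$ has an uncertain attribute.*

1. *For $\{X\to Y\}$, all three problems are in polynomial time if $X$ has no uncertain attribute. If it has one, possible consistency is NP-complete and the probability of consistency is $\mathrm{FP}^{\#\mathrm P}$-complete.*
2. *For $X\leftrightarrow Y$, MPD is in polynomial time if one side has no uncertain attribute. If both sides have one, possible consistency is NP-complete. The probability of consistency is $\mathrm{FP}^{\#\mathrm P}$-complete in both cases.*

*Proof.* For tractability, assume that $X$ is certain, swapping the sides in Part 2 if needed. Merge $X$ into one certain attribute $A$, and $Y$ into one uncertain attribute $B$. The cells of $B$ are product distributions of polynomial size. Now apply Theorem 4 to $A\to B$ or $A\leftrightarrow B$.

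For hardness, take an uncertain $A\in X$, again swapping the sides in Part 2 if needed, and take it from $X\cap Y$ if possible. Take $B\in Y\setminus X$, uncertain if possible, and make all other columns constant. In Part 1, and in Part 2 when $A\in Y$, the constraint becomes $A\to B$. In the remaining case it becomes $A\leftrightarrow B$, and $B$ is uncertain whenever $Y$ has an uncertain attribute. Theorem 4 gives the stated hardness in each case. ∎

### 5.2 The Probability of Consistency for Arbitrary FDs

Call $F$ *reduced* if each of its FDs has the form $X\to B$, where $B\notin X$ and no proper subset of $X$ determines $B$. Every FD set is equivalent to a reduced one: split the right sides, discard trivial FDs, and delete redundant attributes from the left sides.

**Theorem 11.** *Let $F$ be a reduced set of FDs. If no left side contains an uncertain attribute, the probability of consistency is computable in polynomial time. Otherwise, it is $\mathrm{FP}^{\#\mathrm P}$-complete.*

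*Proof.* The first statement appears in [6]. To prove it, redefine the $B$-blocks by joining tuples that agree on $X$ for some $X\to B$ in $F$. Satisfying $F$ is then exactly condition (a), so (1) applies.

For the second statement, let $X\to B$ be in $F$ with $A\in X$ uncertain, and let $Z=(X\setminus\{A\})^+$. Since $F$ is reduced, $B\notin Z$, and therefore $A\notin Z$. Take the CIR of Lemma 9 and overwrite the columns of $Z$ with a constant.

Two tuples that draw the same neighbor agree on $X$ and differ on $B$, which violates $F$. If all tuples draw different neighbors, then any two agree exactly on $Z$, and $F$ holds because $Z^+=Z$. The count in Lemma 9 is thus unchanged. ∎

## 6 Conclusions

The unary trichotomy follows from one lemma on columns and two direct reductions. When every uncertain non-sink is equivalent to a certain attribute, the certain columns fix the equality pattern of every left side, and the columns can be handled separately. When this fails, a single construction encodes 3SAT. Any uncertain non-sink suffices to count perfect matchings. We have not classified possible consistency or MPD for arbitrary FD sets, and to our knowledge those questions from [6] remain open.

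## References

[1] N. Ashish, S. Mehrotra and P. Pirzadeh. Incorporating integrity constraints in uncertain databases. arXiv:0907.1632, 2009.

[2] A. Badia and D. Lemire. On desirable semantics of functional dependencies over databases with incomplete information. *Fundamenta Informaticae*, 2018. arXiv:1703.08198.

[3] F. Capelli, N. Carmeli and S. Mengel. Lexicographic direct access with functional dependencies. arXiv:2607.13875, 2026.

[4] S. A. Cook. The complexity of theorem-proving procedures. In *STOC*, pages 151–158, 1971.

[5] S. S. Cosmadakis, P. C. Kanellakis and N. Spyratos. Partition semantics for relations. *Journal of Computer and System Sciences*, 33(2):203–233, 1986.

[6] A. Gilad, A. Imber and B. Kimelfeld. The consistency of probabilistic databases with independent cells. In *ICDT*, LIPIcs 255, pages 22:1–22:19, 2023. Version with full proofs: arXiv:2212.12104.

[7] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103, 1972.

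[8] B. Kimelfeld and E. Livshits. Optimal repairs for unary functional dependencies: Resolving the case of updates. arXiv:2608.15328, 2026.

[9] H. W. Kuhn. The Hungarian method for the assignment problem. *Naval Research Logistics Quarterly*, 2:83–97, 1955.

[10] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[11] L. G. Valiant. The complexity of computing the permanent. *Theoretical Computer Science*, 8:189–201, 1979.
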